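# Optimal coverage accuracy of confidence bounds for superquantiles/CVaR in the strongly mixing case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we find the exact order of the smallest coverage error of a one-sided confidence bound for the Conditional value-at-risk. The observations are stationary, with strong mixing coefficients $O(k^{-a})$ and a negative part in $\mathbb L^r$, where $r>2$ and $a>r/(r-2)$. Their quantile function has smoothness $s>0$ at the level of interest. Among possibly randomised bounds that stay within $O(n^{-1/2})$ of the target, the minimax coverage error is of order
$$n^{1-p/2}+n^{-s/2}(\log n)^{-(s+1)/2},\qquad p=\frac{r(a+1)}{r+a}.$$
For the mean of variables in $\mathbb L^r$, only the first term remains. The second term is already present for bounded independent observations. No Cramér condition is needed, and the optimal order is attained by bounds that are, at first order, as close as one wishes to the usual ones.

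**Mathematics subject classifications (2020):** 62G15, 62M10, 62C20, 60F05

**Keywords:** Conditional value-at-risk, Expected shortfall, Coverage error, Minimax rate, Strong mixing

## 1 Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence, with marginal distribution function $F$ and quantile function $F^{-1}$. Fix $u\in\,]0,1[$, put $q=F^{-1}(u)$, and suppose that $X_-=\max(0,-X_0)$ is integrable. The Conditional value-at-risk (CVaR), also known as expected shortfall or superquantile [1, 18], and its empirical version are
$$\theta=-\frac1u\int_0^uF^{-1}(t)\,dt,\qquad \hat\theta_n=-\frac1u\int_0^uF_n^{-1}(t)\,dt,$$
where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$.

Dedecker and Merlevède [5] gave an optimal dependence condition under which $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal. The limiting variance is $\sigma^2(u)/u^2$, with
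$$\sigma^2(u)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big((q-X_0)_+,(q-X_k)_+\big).$$
They deduced a confidence interval, and observed by simulation that slow mixing damages its coverage. For a chain with mixing rate $k^{-3}$, the nominal 95% interval covers about 90% of the time at $n=300$, and 92% at $n=1000$. This raises the question studied here: how fast can the coverage error of any procedure tend to zero?

For the mean of independent and identically distributed (iid) variables, Hall and Jing [10] studied the coverage error uniformly over moment classes, and related its best order to the number of finite moments. Beyond the order $n^{-1/2}$, their intervals require smooth distributions.

Less is known under dependence. For polynomial strong mixing, Tikhomirov [20] obtained rates slower than $n^{-1/2}$ in the central limit theorem. Jirak [12] reached $n^{-1/2}$ for studentised sums under physical dependence conditions; see also [21] for Berry–Esseen bounds for studentised sums. Higher accuracy has been obtained from Edgeworth expansions and the block bootstrap [7, 8, 14], under exponential mixing and a conditional Cramér condition. Lahiri [13] allows polynomial mixing for non-studentised sums, still with a condition of Cramér type. We know of no earlier result giving the best coverage accuracy under a mixing condition, or for the CVaR, even in the iid case.

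We work with the coefficients of Rosenblatt [19]: $\alpha(0)=1$ and, for $k\ge1$,
$$\alpha(k)=2\sup\big\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')| : E\in\sigma(X_i,i\le0),\ E'\in\sigma(X_i,i\ge k)\big\}.$$
These are the coefficients $\alpha_\infty(k)$ of [5]. They are more restrictive than those used there for the central limit theorem. Throughout, $r\in\,]2,\infty]$, $a>r/(r-2)$, $s>0$ and $B\ge1$ are fixed, and
$$p=\frac{r(a+1)}{r+a},\qquad \delta_n=n^{1-p/2},\qquad \kappa_n=n^{-s/2}(\log n)^{-(s+1)/2}. \tag{1}$$
For $r=\infty$, this means $a>1$ and $p=a+1$. In all cases $2<p\le a+1$.

We prove that the best uniform accuracy of a one-sided bound, with randomisation allowed, is of order $\delta_n+\kappa_n$. The term $\delta_n$ comes from rare long excursions. The origin of $\kappa_n$ can be seen in the following identity, which holds for $y\ge q$ and follows from $u\theta=\int_{-\infty}^qF(x)\,dx-uq$:
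$$u\theta=\mathbb E(y-X_0)_+-uy-D(y),\qquad D(y)=\int_{-\infty}^y(F(x)-u)_+\,dx. \tag{2}$$
For $y$ close enough to $q$, the term $D(y)$ plays no role at first order. It matters for the coverage, because the map $w\mapsto w_+$ is not analytic, whereas the probability of an event depends polynomially on the law of an iid sample.

Several ingredients of the proofs are classical. Correcting a statistic with estimated cumulants is the idea behind Edgeworth inversion [9], and Gaussian smoothing is a standard substitute for Cramér's condition. We estimate an exponential by products of independent estimators, as in [3]. Our treatment of $w_+$ is inspired by the estimation of $\mathbb L^1$-norms in Gaussian noise [15, 4]. The two lower bounds are quantitative relatives of the impossibility results of Bahadur and Savage [2] and of Hirano and Porter [11].

Sections 2 and 3 give studentised estimators of the mean and of the CVaR whose laws are very close to normal. Section 4 shows that the resulting confidence bounds are optimal. The proofs are in Section 5, and two auxiliary lemmas are in the Appendix.

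## 2 The case of the mean

In what follows, a *statistic* is a measurable function of $X_1,\dots,X_n$ and of a uniform random variable independent of the sequence. We write $\Phi$ for the standard normal distribution function.

Let $\mathcal M=\mathcal M(a,r,B)$ be the set of laws of strictly stationary sequences such that
$$\alpha(k)\le Bk^{-a}\ \text{ for all }k\ge1,\qquad \|X_0\|_r\le B.$$
Put $\mu=\mathbb EX_0$, $\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)$ and $\bar X_n=n^{-1}\sum_{i=1}^nX_i$.

**Theorem 1** *Let $\varepsilon>0$. There exist statistics $\tilde\mu_n$ and $\tilde\sigma_n>0$, and a constant $C$, all depending only on $(a,r,B,\varepsilon)$, such that for $n$ large enough*
$$\sup_{\mathbb P\in\mathcal M}\ \sup_{z\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt n(\tilde\mu_n-\mu)}{\tilde\sigma_n}\le z\Big)-\Phi(z)\Big|\le C\delta_n, \tag{3}$$
*and*
$$\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal M}\mathbb E\big(\sqrt n|\tilde\mu_n-\bar X_n|+|\tilde\sigma_n-\sigma|\big)\le\varepsilon. \tag{4}$$

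**Remark 2** For bounded variables, $\delta_n=n^{-(a-1)/2}$. Hence the accuracy $n^{-1/2}$ is reached at $a=2$, the accuracy $n^{-1}$ at $a=3$, and any power of $n$ for $a$ large enough. Lattice variables and the case $\sigma=0$ are allowed.

## 3 The case of the CVaR

Let $\rho=\min(u,1-u)/2$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Let $\mathcal C=\mathcal C(a,r,s,B)$ be the set of laws of strictly stationary sequences such that
$$\alpha(k)\le Bk^{-a}\ \text{ for all }k\ge1,\qquad \|X_-\|_r\le B,$$
and for which there is a polynomial $\Pi$ of degree less than $s$, with $\|\Pi\|\le B$, satisfying
$$|F^{-1}(u+t)-\Pi(t)|\le B|t|^s\quad\text{for }|t|\le\rho. \tag{5}$$

**Theorem 3** *Let $\varepsilon>0$. There exist statistics $\tilde\theta_n$ and $\tilde\sigma_n>0$, and a constant $C$, all depending only on $(u,a,r,s,B,\varepsilon)$, such that $R_n=\sqrt n(\tilde\theta_n-\theta)/\tilde\sigma_n$ satisfies, for $n$ large enough,*
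$$\sup_{\mathbb P\in\mathcal C}\ \sup_{z\in\mathbb R}|\mathbb P(R_n\le z)-\Phi(z)|\le C(\delta_n+\kappa_n), \tag{6}$$
$$\sup_{\mathbb P\in\mathcal C}\ \sup_{z\ge0}|\mathbb P(|R_n|\le z)-(2\Phi(z)-1)|\le C(\delta_n+\kappa_n^2). \tag{7}$$
*Moreover,*
$$\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal C}\mathbb E\Big(1\wedge\big(\sqrt n|\tilde\theta_n-\hat\theta_n|+|\tilde\sigma_n-\sigma(u)/u|\big)\Big)\le\varepsilon. \tag{8}$$

**Remark 4** The range $a>r/(r-2)$ is the whole range of polynomial rates in Item 1 of [5, Remark 4]. If $F^{-1}$ is differentiable at $u$, as assumed for the interval of [5], then (5) holds with $s=1$ and some $B$. The slowly mixing chain of [5, Section 7.2] has $a=3$ and a Gaussian marginal. For this chain and any given $\eta>0$, Theorem 3 with $r$ and $s$ large gives an error $O(n^{-1+\eta})$ in each tail.

**Remark 5** Let $L_n\to\infty$ arbitrarily slowly. By letting $\varepsilon$ decrease slowly enough with $n$, one can make the limits in (4) and (8) equal to zero, at the price of a factor $L_n$ in (3), (6) and (7). The estimators are then asymptotically equivalent to the empirical ones. The construction uses the parameters of the class, and we make no claim about its behaviour for moderate $n$.

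## 4 Optimal confidence bounds

Fix a level $\beta\in\,]0,1[$ and $A\ge1$. Let $\mathcal P$ be a class of laws. The parameter $\theta$ is the CVaR, except for $\mathcal P=\mathcal M$, where it is the mean.

A bound equal to $+\infty$ with probability $\beta$, and to $-\infty$ otherwise, has exact coverage. To exclude such bounds, we only consider statistics $U_n$ such that
$$\inf_{\mathbb P\in\mathcal P}\mathbb P\big(|U_n-\theta|\le A/\sqrt n\big)\ge 1/2. \tag{9}$$
The minimax coverage error is
$$\mathcal E_n(\mathcal P)=\inf_{U_n\text{ satisfying (9)}}\ \sup_{\mathbb P\in\mathcal P}|\mathbb P(\theta\le U_n)-\beta|.$$
Let $\mathcal C_{\rm iid}$ be the set of iid laws in $\mathcal C(a,\infty,s,B)$, which does not depend on $a$. We write $x_n\asymp y_n$ if $x_n/y_n$ is eventually bounded away from $0$ and $\infty$.

**Theorem 6** *There is a constant $B_0$, depending only on $s$, such that for all $B\ge B_0$, all $\beta\in\,]0,1[$ and all $A$ large enough,*
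$$\mathcal E_n(\mathcal C)\asymp\delta_n+\kappa_n,\qquad \mathcal E_n(\mathcal M)\asymp\delta_n,\qquad \mathcal E_n(\mathcal C_{\rm iid})\asymp\kappa_n.$$
*The lower bounds hold for every $A\ge1$. The first order is attained by $U_n=\tilde\theta_n+\Phi^{-1}(\beta)\tilde\sigma_n/\sqrt n$, with the statistics of Theorem 3.*

**Remark 7** For $s\ge1$, the lower bound $\kappa_n$ is proved with bounded iid variables whose density is bounded above and below on its support. For $s=1$ it equals $1/(\sqrt n\log n)$. More generally, no procedure satisfying (9), whether based on the bootstrap or not, has a one-sided error $O(1/n)$ uniformly over $\mathcal C_{\rm iid}$ if $s<2$. This separates the CVaR from the quantile $q$, for which randomised order statistics give exact bounds when the data are iid and $F$ is continuous.

**Remark 8** The lower bounds hold, with the same proof, if $\theta\le U_n$ is replaced by $\theta<U_n$. They therefore apply to lower confidence bounds, and to each end of an equal-tailed interval. They do not apply to the total coverage of a two-sided interval, where the two errors may cancel, as (7) shows. We do not determine the optimal order for that criterion. Note also that $\mathcal E_n$ counts over-coverage as well as under-coverage.

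## 5 Proofs

We assume that $n$ is large, and write $\delta=\delta_n$. In Sections 5.1 to 5.3, $\lambda\in\,]0,1/4]$ is fixed; it will be chosen in terms of $\varepsilon$.

The notation $x\ll y$ means $|x|\le Cy$. The constants $C$, and all terms $o(1)$, may depend on the fixed parameters and on $\lambda$, but not on the law of the sequence. Constants denoted by $C_0$ do not depend on $\lambda$ either. For a function of $t\in\mathbb R$, we write $O_t(x)$ for a quantity whose modulus is at most $Cx|t|(1+|t|)^C$ for all $t$. Finally, $P_N(z)=\sum_{j=0}^Nz^j/j!$.

We use the following facts from Rio [17, Chapters 1, 5 and 6]. Let $(Y_i)$ have a law in $\mathcal M(a,r,3B)$, with mean $\mu$ and limiting variance $\sigma^2$.

**(F1)** If $W,W'$ are bounded complex variables depending on two stretches of the sequence at distance at least $\ell$, then
$$|\mathbb EWW'-\mathbb EW\,\mathbb EW'|\le8\alpha(\ell)\|W\|_\infty\|W'\|_\infty.$$

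**(F2)** One has $|\operatorname{Cov}(Y_0,Y_k)|\le C_0\alpha(k)^{1-2/r}\|Y_0\|_r^2$, and this is summable in $k$. Hence $\operatorname{Var}(\sum w_iY_i)\le C_0\|Y_0\|_r^2\sum w_i^2$, and $m^{-1}\operatorname{Var}(Y_1+\dots+Y_m)\to\sigma^2$ uniformly over the class. We fix a positive integer $V\ge2\sum_k|\operatorname{Cov}(Y_0,Y_k)|$, valid for the whole class.

**(F3)** (Fuk–Nagaev inequality, [17, Theorem 6.2].) For any fixed $M\ge1$, any set $I$ of $m$ indices and any $x>0$,
$$\mathbb P\Big(\Big|\sum_{i\in I}(Y_i-\mu)\Big|\ge x\Big)\ll(m/x^2)^{M}+mx^{-p}.$$

**(F4)** (Coupling.) Let $W_1,\dots,W_g$ be bounded real variables depending on successive stretches at distance at least $\ell$ from each other. On an enlarged space, there are independent variables $W_i^*$, with the same laws as the $W_i$, such that $\mathbb E|W_i-W_i^*|\ll\|W_i\|_\infty\alpha(\ell)$.

### 5.1 A preliminary result

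Let $S$ be an integrable real variable, $v$ a variable with values in $[0,V]$, and $K$ a random real polynomial. We call the triple $(S,v,K)$ *calibrated* if
$$K(0)=1,\qquad \deg K\le C,\qquad\|K\|\le C,\qquad\mathbb E\|K-1\|^C\ll\delta, \tag{10}$$
and if, uniformly over measurable functions $\psi:[0,V]\to\mathbb C$ with $|\psi|\le1$,
$$\mathbb E\Big[\psi(v)\big(e^{itS}K(it)-e^{-vt^2/2}\big)\Big]=O_t(\delta). \tag{11}$$
Thus $K$ is close to $1$, and on average it turns the characteristic function of $S$ into a Gaussian one.

**Proposition 9** *There are functions $T,v,K$ of $(Y_1,\dots,Y_n)$ with the following properties. The variable $T$ is the average of the $Y_i$ over a deterministic set of at least $(1-\lambda)n$ indices, and $K'(0)=0$. Uniformly over $\mathcal M(a,r,3B)$, the triple $(\sqrt n(T-\mu),v,K)$ is calibrated and $\mathbb E|v-\sigma^2|\le V\lambda+o(1)$.*

**Proof.** *Step 1: blocks.* Fix an integer $N\ge4p$, and put
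$$m=\lfloor n^{3/4}\rfloor,\quad \ell=\lfloor\lambda m/4\rfloor,\quad b=\Big\lfloor\frac n{m+\ell}\Big\rfloor,\quad g=\Big\lfloor\frac{\lambda b}{4N(N+1)}\Big\rfloor,\quad k=b-N(N+1)g.$$
Take $b$ successive blocks of $m$ indices, separated by gaps of length $\ell$. The first $N(N+1)g$ blocks form $N+1$ successive batches, numbered $0,\dots,N$. Each batch consists of $g$ successive groups of $N$ blocks. The last $k$ blocks are the main blocks, and $T$ is the average of the $Y_i$ over them.

We have $(1-\lambda)n\le km\le n$ and $k\asymp g\asymp n^{1/4}$. Since $p\le a+1$ and $N\ge4p$,
$$k^2\alpha(\ell)\ll n^{1/2-3a/4}\le\delta,\qquad k^{1-N/2}\ll\delta. \tag{12}$$

To a block $I$, associate
$$\xi=\frac{\sqrt n}{km}\sum_{i\in I}(Y_i-\mu),\qquad \tilde\xi=\xi\mathbf 1_{|\xi|\le1}.$$
Then $S=\sqrt n(T-\mu)$ is the sum of the variables $\xi$ over the main blocks. By (F3),
$$\mathbb P(|\xi|>x)\ll(kx^2)^{-N}+k^{-1}\delta x^{-p}.$$
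We integrate this bound, using (12) and $2<p<N$. Together with (F2), this gives
$$k\mathbb E\xi^2\le V,\qquad k\mathbb E(\xi^2\mathbf 1_{|\xi|>1})\ll\delta,\qquad k\mathbb E(1\wedge|\xi|^N)\ll\delta. \tag{13}$$
By Hölder's inequality,
$$k\mathbb E(1\wedge|\xi|^j)\ll\delta^{(j-2)/N}\quad\text{for }2\le j\le N. \tag{14}$$
Let $c_j$ be $k$ times the cumulant of order $j$ of $\tilde\xi$. From (13), (14) and (F2),
$$c_1\ll\delta,\qquad 0\le c_2\le V,\qquad |c_2-\sigma^2|\le V\lambda+o(1),\qquad |c_j|^N\ll\delta\quad(3\le j\le N). \tag{15}$$

*Step 2: estimation of the cumulants.* For $2\le j\le N$, let $\mathsf k_j(x_1,\dots,x_N)$ be Fisher's $k$-statistic [6]. It is a homogeneous polynomial of degree $j$, invariant under a common translation of its arguments. For iid bounded arguments, its expectation is their cumulant of order $j$. Put
$$\mathsf k_j^\circ(x)=\mathsf k_j(x)\mathbf 1_{\{\max x_i-\min x_i\le2\}},\qquad\text{so that}\qquad \mathsf k_j^\circ(x)\ll1\wedge\max_ix_i^2.$$
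Let $A_{l,j}$ be $k/g$ times the sum, over the groups of batch $l$, of $\mathsf k_j^\circ$ evaluated at the $N$ variables $\xi$ of the group. By translation invariance, $A_{l,j}$ can be computed without knowing $\mu$.

For a given group, $\mathsf k_j^\circ(\xi_1,\dots,\xi_N)$ and $\mathsf k_j(\tilde\xi_1,\dots,\tilde\xi_N)$ are bounded, and they coincide if all $|\xi_i|\le1$. Applying (F1) to each monomial of the latter, we obtain
$$\mathbb EA_{l,j}-c_j\ll k\mathbb P(|\xi|>1)+k\alpha(\ell)\ll\delta.$$
Define $A^*_{l,j}$ by replacing the $g$ summands with the independent copies given by (F4). Then $\mathbb E|A_{l,j}-A^*_{l,j}|\ll\delta$. Rosenthal's inequality, (13) and (14) yield
$$\mathbb E|A_{l,j}^*-c_j|^N\ll\big(k\mathbb E(1\wedge\xi^4)\big)^{N/2}+k\mathbb E(1\wedge|\xi|^N)+\delta^N\ll\delta.$$
Since $x\mapsto|x|\wedge|x|^N$ is Lipschitz, it follows that
$$\mathbb E\big(|A_{l,j}-c_j|\wedge|A_{l,j}-c_j|^N\big)\ll\delta. \tag{16}$$

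Let $v$ be the point of the grid $\mathcal G=k^{-1}\mathbb Z\cap[0,V]$ closest to $A_{0,2}$, the smaller one in case of a tie. For $l\ge1$, let $\bar A_{l,j}$ be the projection of $A_{l,j}$ on $[-V-1,V+1]$. Its mean $\bar c_j$ does not depend on $l$. As $|c_j|\le V$, the bounds (16) and (12) imply
$$\bar c_j-c_j\ll\delta,\qquad\mathbb E|\bar A_{l,j}-c_j|^N\ll\delta,\qquad\mathbb E|v-c_2|^N\ll\delta. \tag{17}$$

For $w\in\mathcal G$, define
$$\Lambda_l^w(z)=\sum_{j=2}^N\bar A_{l,j}\frac{z^j}{j!}-\frac{wz^2}2,\qquad K^w=1+\sum_{j=1}^N\frac{(-1)^j}{j!}\Lambda_1^w\cdots\Lambda_j^w,$$
and set $K=K^v$. Then $K(0)=1$ and $K'(0)=0$. The norms $\|\Lambda_l^w\|$ are bounded, so $\|K-1\|\ll\max_l\|\Lambda_l^v\|$. Hence (15) and (17) give both (10) and the bound on $\mathbb E|v-\sigma^2|$.

*Step 3: decoupling.* Let $\tilde S$ be the sum of the variables $\tilde\xi$ over the main blocks. Put $\varphi(t)=\mathbb Ee^{it\tilde\xi}$ and $\Lambda^w=\mathbb E\Lambda_1^w$. By (13), $\mathbb E|S-\tilde S|\ll\delta$. So we may replace $S$ by $\tilde S$ in (11).

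For fixed $w$, the variable $e^{it\tilde S}K^w(it)-1$ is $O_t(k)$, and it depends only on blocks located after batch $0$. We apply (F1) to this variable and to $\mathbf 1_{v=w}$, and sum over the $O(k)$ points of $\mathcal G$:
$$\mathbb E\big[\psi(v)e^{it\tilde S}K(it)\big]=\sum_{w\in\mathcal G}\psi(w)\mathbb P(v=w)\,\mathbb E\big[e^{it\tilde S}K^w(it)\big]+O_t(k^2\alpha(\ell)).$$
Each term of $K^w(it)e^{it\tilde S}$ is a product of at most $N+k$ factors, which depend on successive stretches at distance at least $\ell$. We split off these factors one at a time with (F1). Since $|e^{it\tilde\xi}-1|\le|t|$ and $\Lambda^w_l(it)=O_t(1)$, each step costs $O_t(\alpha(\ell))$. By (12),
$$\mathbb E\big[\psi(v)e^{it\tilde S}K(it)\big]=\mathbb E\big[\psi(v)\varphi(t)^kP_N(-\Lambda^v(it))\big]+O_t(\delta).$$

*Step 4: expansion.* Put $\Delta_w=\|\Lambda^w\|+\delta^{1/N}$. By (15) and (17), $\mathbb E\Delta_v^N\ll\delta$. It is therefore enough to prove that, uniformly in $w$,
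$$\varphi(t)^kP_N(-\Lambda^w(it))-e^{-wt^2/2}=O_t(\Delta_w^N). \tag{18}$$
Note that $\varphi(t)-1\ll(|t|+t^2)/k$. In particular, the left side of (18) is always $O_t(1)$. This proves (18) when $\Delta_w(1+|t|)^{N+1}>c$, for any fixed $c>0$.

Suppose now that $\Delta_w(1+|t|)^{N+1}\le c$. By (12), $k^{-1}\ll\Delta_w$. Hence, if $c$ is small enough, $|\varphi-1|\le1/2$ on $[-|t|,|t|]$. On this interval, the derivative of order $N+1$ of $\log\varphi$ is $O(\mathbb E|\tilde\xi|^{N+1})=O(\delta/k)$. Taylor's formula, (15) and (17) give
$$k\log\varphi(t)=\Lambda^w(it)-wt^2/2+\epsilon(t),\qquad \epsilon(t)\ll\delta|t|(1+|t|)^N\ll1.$$
Moreover, $|\Lambda^w(it)|\le\Delta_wt^2(1+|t|)^{N-2}\le1$. Since $e^zP_N(-z)=1+O(|z|^N)$ for $|z|\le1$, we obtain (18). ∎

### 5.2 Proof of Theorem 1

Apply Proposition 9 to $Y_i=X_i$. Let $\zeta$ be the variable associated with $K$ in Lemma 10 of the Appendix, and set
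$$\tilde\mu_n=T+\zeta/\sqrt n,\qquad\tilde\sigma_n=\sqrt{v+\lambda}.$$
Lemma 10, with $H(v)=z\sqrt{v+\lambda}$, gives (3).

By (F2), $n\mathbb E(T-\bar X_n)^2\le C_0\lambda$. We also have $\mathbb E\zeta^2\le\lambda+o(1)$ and $\mathbb E|\tilde\sigma_n^2-\sigma^2|\le C_0\lambda+o(1)$. The left side of (4) is thus at most $C_0\sqrt\lambda$, and it remains to take $\lambda$ small. ∎

### 5.3 Proof of Theorem 3

Let $s_1=\min(s,1)$ and $\gamma=s_1/8$, and put
$$\omega=n^{\gamma-1/2},\qquad d=9B\omega^{s_1},\qquad\text{so that}\qquad\sqrt n\,d\,\omega\ll n^{-2\gamma}.$$
By (5), $|q|\le B$ and $|F^{-1}(u+t)-q|\le2B|t|^{s_1}$ for $|t|\le\rho$.

Fix an integer $J\ge p/(2\gamma)$, and let $n_1=\lfloor\lambda n/(2J+2)\rfloor$. Cut the first $(2J+2)n_1$ indices into successive segments of length $n_1$, and discard the segments of even rank. Segment $1$ will locate $q$. Segments $3,5,\dots,2J+1$ will estimate the term $D(y)$ of (2). The remaining $n_0=n-(2J+2)n_1\ge(1-\lambda)n$ indices form the main segment.

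*Step 1: localisation.* Call $y$ *admissible* if
$$F^{-1}(u+\omega)\le y\le F^{-1}(u+3\omega)+1/n.$$
For such a point, $y-d\le F^{-1}(u-\omega)\le q\le y$. Since $F(x)<u+3\omega$ for $x<F^{-1}(u+3\omega)$, we get
$$D(y)=\int_{y-d}^y(F(x)-u)_+\,dx\le3\omega d+1/n\ll n^{-1/2-2\gamma}. \tag{19}$$

Let $\hat y$ be the empirical quantile $F_{n_1}^{-1}(u+2\omega)$ of segment $1$, rounded up to $n^{-1}\mathbb Z$, and replaced by $0$ if it falls outside $[-2B,2B]$. Put $x_j=F^{-1}(u+j\omega)$. If $\hat y$ is not admissible, then $F_{n_1}(x_1-)-F(x_1-)\ge\omega$ or $F(x_3)-F_{n_1}(x_3)\ge\omega$. By (F3), with $M$ large, this has probability $O(\delta)$.

The variable $\hat y$ takes $O(n)$ values, and $n\alpha(n_1)\ll n^{1-a}\le\delta$. Let $(H_y)$ be variables with values in $[0,1]$, depending only on $(X_i)_{i>2n_1}$ and on the auxiliary uniform variable. By (F1),
$$\mathbb EH_{\hat y}=\sum_{y\text{ admissible}}\mathbb P(\hat y=y)\,\mathbb EH_y+O(\delta). \tag{20}$$
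We shall define our statistics for each deterministic $y$, prove bounds that are uniform over admissible $y$, and then substitute $\hat y$.

*Step 2: estimation of $D(y)$.* Let $h=(\gamma n_1\log n/V)^{-1/2}$, so that $\sqrt n\,h^{s+1}\asymp\kappa_n$. Let $\chi$ and $g_h$ be as in Lemma 11 of the Appendix.

Consider one of the segments $3,\dots,2J+1$. For $x\in\mathbb R$, apply Proposition 9 on this segment to the variables $\mathbf 1_{X_i\le x}-u$, whose mean is $w_x=F(x)-u$. Denote the result by $(T_x,v_x,K_x)$; it is a step function of $x$. Define
$$E_x(t)=e^{itT_x}K_x\Big(\frac{it}{\sqrt{n_1}}\Big)\exp\Big(\frac{v_xt^2}{2n_1}\Big),$$
$$G_x=g_h(T_x)-\frac1{2\pi}\int_{\mathbb R}\chi(ht)\frac{\operatorname{Re}\big(E_x(t)-e^{itT_x}\big)}{t^2}\,dt.$$

Let $|t|\le1/h$ and $\tau=t/\sqrt{n_1}$. Then $\tau^2\ll\log n$ and $e^{V\tau^2/2}\le n^{\gamma/2}$. Since $K_x(0)=1$ and $K_x'(0)=0$,
$$E_x(t)-e^{itT_x}\ll n^{\gamma/2}(\log n)^C\tau^2. \tag{21}$$
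As $\mathbb ET_x=w_x$, (F2) gives $\mathbb Ee^{itT_x}-e^{itw_x}\ll\tau^2$. We can also apply (11) with $\psi(v)=n^{-\gamma/2}e^{v\tau^2/2}$. These two estimates and (21) yield
$$\mathbb EE_x(t)-e^{itw_x}\ll n^{\gamma/2}(\log n)^C\min(\tau^2,\delta|\tau|). \tag{22}$$
By the representation (31) of $g_h$,
$$\mathbb EG_x-g_h(w_x)=-\frac1{2\pi}\int_{\mathbb R}\chi(ht)\frac{\operatorname{Re}\big(\mathbb EE_x(t)-e^{itw_x}\big)}{t^2}\,dt.$$
We integrate (21) and (22), using $dt/t^2=n_1^{-1/2}d\tau/\tau^2$ and $g_h(w)-w_+\ll h$. Uniformly in $x$,
$$G_x-(T_x)_+\ll\omega,\qquad\mathbb EG_x-g_h(w_x)\ll\omega\delta. \tag{23}$$

Let $\hat D=\int_{y-d}^yG_x\,dx$. By (19), (23) and Lemma 11,
$$\sqrt{n_0}\,\big(\mathbb E\hat D-D(y)\big)\ll\delta+\kappa_n.$$
Let $Z$ be the projection of $\sqrt{n_0}\hat D$ on $[-n^{-\gamma},n^{-\gamma}]$. By (19) and (23),
$$\sqrt{n_0}|\hat D|\le Cn^{-2\gamma}+\sqrt n\int_{y-d}^y(|T_x-w_x|-\omega)_+\,dx.$$
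By (F3), with $M$ large,
$$\mathbb E(|T_x-w_x|-\omega)_+\ll\omega n^{-2\gamma M}+(n\omega)^{1-p}\ll\delta/\sqrt n.$$
Hence $\mathbb E|Z-\sqrt{n_0}\hat D|\ll\delta$.

Let $Z_1,\dots,Z_J$ be the variables obtained in this way from the $J$ segments. They have a common mean $\bar z$, and the remaining bias $\mathsf b=\sqrt{n_0}D(y)-\bar z$ satisfies
$$\mathsf b\ll\delta+\kappa_n. \tag{24}$$

*Step 3: the studentised estimator.* On the main segment, apply Proposition 9 to $Y_i=(y-X_i)_+$. This is allowed because $\|Y_0\|_r\le3B$. Write $\mu_y=\mathbb EY_0$, denote the result by $(T,v,K)$, and put
$$S=\sqrt{n_0}(T-\mu_y)+\bar z,\qquad K^*(z)=K(z)\Big(1+\sum_{j=1}^J\frac{(-z)^j}{j!}Z_1\cdots Z_j\Big).$$

The triple $(S,v,K^*)$ is calibrated. Indeed, (10) holds because $|Z_j|\le n^{-\gamma}$. Next, (F1) gives
$$\mathbb E\big[\psi(v)e^{itS}K^*(it)\big]=e^{it\bar z}P_J(-it\bar z)\,\mathbb E\big[\psi(v)e^{it\sqrt{n_0}(T-\mu_y)}K(it)\big]+O_t(\alpha(n_1)).$$
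Finally, $|e^{it\bar z}P_J(-it\bar z)-1|\le|t\bar z|^{J+1}=O_t(\delta)$, and (11) follows from Proposition 9.

Let $\zeta$ be associated with $K^*$ as in Lemma 10, and define
$$\tilde\theta(y)=\frac1u\Big(T+\frac\zeta{\sqrt{n_0}}\Big)-y,\qquad\tilde\sigma(y)=\frac1u\sqrt{\frac{n(v+\lambda)}{n_0}}.$$
By (2),
$$\frac{\sqrt n(\tilde\theta(y)-\theta)}{\tilde\sigma(y)}=\frac{S+\zeta+\mathsf b}{\sqrt{v+\lambda}}.$$
This variable has a continuous law. By Lemma 10, its distribution function is, uniformly in $z$,
$$\mathbb E\,\Phi\big(z-\mathsf b/\sqrt{v+\lambda}\big)+O(\delta).$$
Uniformly in $z$, we have $\Phi(z-x)=\Phi(z)+O(|x|)$ and $\Phi(z-x)-\Phi(-z-x)=2\Phi(z)-1+O(x^2)$. So (24) and (20) give (6) and (7) for $\tilde\theta_n=\tilde\theta(\hat y)$ and $\tilde\sigma_n=\tilde\sigma(\hat y)$.

*Step 4: comparison with $\hat\theta_n$.* Let
$$\Gamma_n=\frac1{\sqrt n}\sum_{i=n-n_0+1}^n\big((q-X_i)_+-\mu_q\big).$$
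For admissible $y$, we have $|(y-X_i)_+-(q-X_i)_+|\le d$, and $d\to0$. Also, $T$ is an average over at least $(1-2\lambda)n$ indices. By (F2),
$$\|\sqrt n(T-\mu_y)-\Gamma_n\|_2\le C_0\sqrt\lambda+o(1),$$
and the limiting variance of $((y-X_i)_+)_i$ is $\sigma^2(u)+o(1)$. With (19), Proposition 9 and Lemma 10, this yields
$$\mathbb E\big(|u\sqrt n(\tilde\theta(y)-\theta)-\Gamma_n|+|u\tilde\sigma(y)-\sigma(u)|\big)\le C_0\sqrt\lambda+o(1).$$
By (20), the same bound holds at $\hat y$ once the variable under the expectation is truncated at $1$.

On the other hand, [5, Lemma 19 and Remark 20] state that
$$\Big|u(\hat\theta_n-\theta)-\frac1n\sum_{i=1}^n\big((q-X_i)_+-\mu_q\big)\Big|\le\Big|\int_q^{F_n^{-1}(u)}|F_n(x)-F(x)|\,dx\Big|.$$
As in Step 1, $|F_n^{-1}(u)-q|\le d$ with probability $1-O(\delta)$. By (F2), $\mathbb E\int_{q-d}^{q+d}|F_n-F|\,dx\ll d/\sqrt n$. Using (F2) again for the first $n-n_0$ terms of the sum, we get
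$$\mathbb E\big(1\wedge|u\sqrt n(\hat\theta_n-\theta)-\Gamma_n|\big)\le C_0\sqrt\lambda+o(1).$$
Taking $\lambda$ small proves (8). ∎

### 5.4 Proof of Theorem 6

The upper bounds follow from Theorems 1 and 3. Their proofs show that $\sqrt n(U_n-\theta)$ is uniformly bounded in probability, so (9) holds for $A$ large. For $\mathcal C_{\rm iid}$, we use Theorem 3 with $r=\infty$ and $a>s+1$.

We turn to the lower bounds. Let $U_n$ satisfy (9), and let $e_n$ be its maximal coverage error. We must show that $e_n=o(\delta_n)$ is impossible along any subsequence for $\mathcal C$ and $\mathcal M$, and that $e_n=o(\kappa_n)$ is impossible along any subsequence for $\mathcal C$ and $\mathcal C_{\rm iid}$. We may thus assume that $e_n\to0$.

*Step 1: a family of iid laws.* Let $\Theta$ be a convex $C^\infty$ function, equal to $0$ on $]-\infty,0]$, with $\Theta'=1$ on $[1,\infty[$. Put $h=(n\log n)^{-1/2}$ and
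$$\Psi(x)=x-u+h^s\,\Theta'\Big(\frac{x-u}h\Big),\qquad x\in[0,1].$$
Choose bounded functions $\phi_1,\phi_2$ on $[0,1]$, vanishing on $[u-3\rho/2,u+3\rho/2]$, such that
$$\int_0^1\phi_1=0,\qquad\int_0^u\phi_1=-1,\qquad\int_0^u(u-x)\phi_1(x)\,dx=0,$$
$$\operatorname{supp}\phi_2\subset[0,u/4],\qquad\int_0^u\phi_2=0,\qquad\int_0^u(u-x)\phi_2(x)\,dx=1.$$
For $|w|\le n^{1/4}$ and $|\nu|\le A+2$, let $\mathbb P_{w,\nu}$ be the law of $(\Psi(V_i))_{i}$, where the $V_i$ are iid with density
$$f_{w,\nu}=1+\frac1{\sqrt n}\Big(w\phi_1+\Big(\nu+\frac{w^2}{2\sqrt n}\Big)\phi_2\Big).$$

Under this law, $X_0\in[-1,2]$, and $F^{-1}(t)=\Psi(t+w/\sqrt n)$ for $|t-u|\le5\rho/4$. Let $j$ be the largest integer less than $s$. The derivatives of $h^s\Theta'(\cdot/h)$ up to order $j$ are bounded. At any point, its Taylor remainder of order $j$, for an increment $t$, is at most
$$C\min\big(h^{s-j}|t|^j,\ h^{s-j-1}|t|^{j+1}\big)\le C|t|^s,$$
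where $C$ depends only on $s$. Hence $\mathbb P_{w,\nu}\in\mathcal C_{\rm iid}\subset\mathcal C$ if $B\ge B_0$.

Rescale the parameter and the bound by setting $\vartheta=\sqrt n(u\theta-u^2/2)$ and $\tilde U=\sqrt n(uU_n-u^2/2)$. Since
$$u\theta=\int_0^u(u-x)f_{w,\nu}(x)\,dx-\int_u^{u+w/\sqrt n}\Psi(x)\,dx,$$
we find
$$\vartheta(\mathbb P_{w,\nu})=\nu-\kappa_n\Theta\big(w\sqrt{\log n}\big). \tag{25}$$

The class $\mathcal M$ is invariant under a change of sign, so for this class we may take $\theta=-\mathbb EX_0$. We then use the same family with $u=1$, $w=0$ and $\Psi(x)=x-1$. Steps 2 and 3 below apply to it without change.

Let $W_\tau(w,\nu)=\mathbb P_{w,\nu}(\tilde U\ge\tau)$. This is the integral of a fixed $[0,1]$-valued function against $f_{w,\nu}^{\otimes n}$, so it is a real polynomial in $(w,\nu)$. For complex $z$ with $|z|\le1/2$, we have $|1+z|\le1+\operatorname{Re}z+(\operatorname{Im}z)^2$. Therefore, for complex arguments with $|w|\le2n^{1/4}$ and $|\nu|\le A+3$,
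$$|W_\tau(w,\nu)|\le\Big(\int_0^1|f_{w,\nu}|\Big)^n\le\exp\big(C(\operatorname{Im}w)^2+C(\operatorname{Im}\nu)^2\big). \tag{26}$$
By Cauchy's inequalities, the first and second derivatives of $W_\tau$ are bounded on the real parameter set, uniformly in $\tau$ and $n$. Moreover, by the definition of $e_n$,
$$|W_\tau(w,\nu)-\beta|\le e_n\quad\text{whenever }\vartheta(\mathbb P_{w,\nu})=\tau. \tag{27}$$

*Step 2: a point with positive slope.* We claim that there are $c>0$ and $\tau=\tau_n\in[-A,A]$ such that
$$\partial_\nu W_\tau(0,\tau)\ge c. \tag{28}$$

For $n$ observations, the likelihood ratio of $\mathbb P_{0,\nu}$ with respect to $\mathbb P_{0,0}$ is at least
$$\exp\Big(\frac{\nu}{\sqrt n}\sum_{i=1}^n\phi_2(V_i)-\nu^2\|\phi_2\|_\infty^2\Big).$$
By Chebyshev's inequality, there is an event $\Omega_0$ with $\mathbb P_{0,0}(\Omega_0)\ge3/4$ on which this ratio exceeds a constant $c_1>0$ for all $|\nu|\le A+1$. By (9), $\mathbb P_{0,0}(\Omega_0\cap\{|\tilde U|\le A\})\ge1/4$.

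Let $\eta\in\,]0,1]$. Cover $[-A,A]$ by at most $3A/\eta$ intervals $[\tau,\tau+\eta[$ with $|\tau|\le A$. For one of them,
$$W_\tau(0,\tau+\eta)-W_{\tau+\eta}(0,\tau+\eta)=\mathbb P_{0,\tau+\eta}(\tau\le\tilde U<\tau+\eta)\ge\frac{c_1\eta}{12A}.$$
By (27), $W_{\tau+\eta}(0,\tau+\eta)$ and $W_\tau(0,\tau)$ differ by at most $2e_n$. Taylor's formula then gives
$$\partial_\nu W_\tau(0,\tau)\ge\frac{c_1}{12A}-C\eta-\frac{2e_n}\eta.$$
Fixing $\eta$ small proves (28).

*Step 3: the lower bound $\delta_n$.* Put
$$M=16/c,\qquad L=\big\lceil(M\sqrt n)^{1/(1+a/r)}\big\rceil,\qquad \Delta=\tfrac12\sqrt n\,L^{a/r-a}.$$
Then $\Delta\asymp\delta_n$. Let $(X_i)$ have law $\mathbb P_{0,\tau-\Delta}$. Independently, mark each integer with probability $L^{-a-1}$. Set $X_i'=-2L^{a/r}$ if $]i-L,i]$ contains a mark, and $X_i'=X_i$ otherwise. Let $\mathbb P'$ be the law of $(X'_i)$. The probability $\pi$ that $X_0$ is modified lies in $[L^{-a}/2,L^{-a}]$.

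We check that $\mathbb P'$ belongs to the class. First, $\|X_0'\|_r\le4$. Next, $\alpha(k)=0$ for $k\ge L$. Outside an event of probability at most $L^{-a}$, the sequence $(X'_i)_{i\ge1}$ coincides with the one obtained by ignoring all marks at times $\le0$, which is independent of $(X'_i)_{i\le0}$. So $\alpha(k)\le4L^{-a}\le4k^{-a}$ for $1\le k<L$. Finally, the new quantile function equals $-2L^{a/r}$ on $]0,\pi]$, and $F^{-1}((t-\pi)/(1-\pi))$ for $t>\pi$. When $u<1$, it satisfies (5) for $B\ge B_0$.

The new quantile function is at most $F^{-1}$ everywhere, and at most $F^{-1}-L^{a/r}$ on $]0,\pi]$. Hence
$$\vartheta(\mathbb P')\ge\tau-\Delta+\sqrt n\,\pi L^{a/r}\ge\tau.$$
The two samples of size $n$ differ with probability at most $(n+L)L^{-a-1}\le4\Delta/M=c\Delta/4$. By (27) and (28),
$$\beta-e_n\le\mathbb P'(\tilde U\ge\tau)\le W_\tau(0,\tau-\Delta)+\frac{c\Delta}4\le\beta+e_n-\frac{3c\Delta}4+C\Delta^2.$$
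Thus $e_n\ge c\Delta/4$ for $n$ large, which rules out $e_n=o(\delta_n)$.

*Step 4: the lower bound $\kappa_n$.* Suppose that $e_n=o(\kappa_n)$ along a subsequence. After a further extraction, $\partial_\nu W_\tau(0,\tau)$ converges to some $c_*\ge c$. Consider the real polynomials
$$Q_n(z)=\kappa_n^{-1}\Big(W_\tau\big(z/\sqrt{\log n},\tau\big)-\beta\Big).$$

Let $\gamma=\min(s,1)/8$. For real $x$ with $|x|\le n^\gamma$, we have $0\le\kappa_n\Theta(x)\le1$. By (25) and (27),
$$\Big|W_\tau\big(x/\sqrt{\log n},\ \tau+\kappa_n\Theta(x)\big)-\beta\Big|\le e_n.$$
The bounds on the derivatives of $W_\tau$ then imply
$$|Q_n(x)|\le C(1+|x|)\ \text{ for }|x|\le n^\gamma,\qquad Q_n(x)\to-c_*\Theta(x)\ \text{ for every }x\in\mathbb R. \tag{29}$$

By (26), there is a constant $C_1>0$ such that $|Q_n|\le n^{C_1}$ on the rectangle
$$\{z:\ |\operatorname{Re}z|\le n^\gamma,\ 0\le\operatorname{Im}z\le\log n\}.$$
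Fix an integer $m\ge C_1/\gamma$, and consider $Q_n(z)e^{iC_1z}(z+i)^{-m}$. Its modulus is at most $1$ on the upper side and on the two vertical sides of the rectangle. By (29), it is bounded by a constant on the lower side. The maximum principle gives, on the whole rectangle,
$$|Q_n(z)|\le C|z+i|^me^{C_1\operatorname{Im}z}.$$

Since $Q_n(\bar z)=\overline{Q_n(z)}$, the sequence $(Q_n)$ is bounded on every compact subset of $\mathbb C$. By Montel's theorem and (29), $\Theta$ is the restriction to $\mathbb R$ of an entire function. This is impossible, because $\Theta$ vanishes on a half-line without being identically zero. ∎

## 6 Appendix

We keep the notation of Section 5. Let $\phi_\lambda$ be the density of the law $\mathcal N(0,\lambda)$.

**Lemma 10** *Let $(S,v,K)$ be a calibrated triple which is a function of the observations, and let $f=K(-d/dx)\phi_\lambda$. Given the observations, use the auxiliary uniform variable to draw $\zeta$ with density $f_+/\int f_+$. Then $\mathbb E\zeta^2\le\lambda+o(1)$ and, uniformly over measurable $H:[0,V]\to\mathbb R$,*
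$$\mathbb P\big(S+\zeta\le H(v)\big)-\mathbb E\,\Phi\Big(\frac{H(v)}{\sqrt{v+\lambda}}\Big)\ll\delta. \tag{30}$$

**Proof.** We have $\int e^{itx}f(x)\,dx=K(it)e^{-\lambda t^2/2}$, so $\int f=1$ and $\int f_+\ge1$. Write $f=(1+P)\phi_\lambda$, where $P$ is a polynomial satisfying $P(x)\ll\|K-1\|(1+|x|)^C$. By (10),
$$\mathbb E\zeta^2\le\mathbb E\int x^2|f(x)|\,dx\le\lambda+o(1).$$
For any $M\ge1$, we have $f_-\le|P|^M\phi_\lambda$. Taking $M$ large and using (10) again,
$$\mathbb E\int\Big|\frac{f_+}{\int f_+}-f\Big|\le2\,\mathbb E\int f_-\ll\mathbb E\|K-1\|^M\ll\delta.$$
So, up to an error $O(\delta)$, the probability in (30) equals $\mathbb E\int_{-\infty}^{H(v)-S}f$. By Fourier inversion,
$$\int_{-\infty}^{H(v)-S}f-\Phi\Big(\frac{H(v)}{\sqrt{v+\lambda}}\Big)=-\frac1{2\pi}\int_{\mathbb R}e^{-itH(v)}\,\frac{e^{itS}K(it)-e^{-vt^2/2}}{it}\,e^{-\lambda t^2/2}\,dt.$$
Since $S$ is integrable, we may take the expectation under the integral. Applying (11) with $\psi(v)=e^{-itH(v)}$ gives (30). ∎

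**Lemma 11** *Let $\chi$ be an even real $C^\infty$ function, supported in $[-1,1]$ and equal to $1$ near $0$. For $h>0$, put*
$$\mathsf e(z)=\frac1{2\pi}\int_{\mathbb R}\frac{1-\chi(t)}{t^2}\cos(tz)\,dt,\qquad g_h(w)=w_++h\,\mathsf e(w/h).$$
*Then $g_h(w)-w_+\ll h$ and*
$$g_h(w)=h\,\mathsf e(0)+\frac w2+\frac1{2\pi}\int_{\mathbb R}\chi(ht)\frac{1-\cos(tw)}{t^2}\,dt. \tag{31}$$
*Assume moreover that (5) holds, and let $h,\omega,d$ be as in Section 5.3. Then, for every admissible $y$,*
$$\int_{y-d}^y\big(g_h(F(x)-u)-(F(x)-u)_+\big)\,dx\ll h^{s+1}. \tag{32}$$

**Proof.** The function $\mathsf e$ is bounded, and (31) follows from $|w|=\pi^{-1}\int_{\mathbb R}t^{-2}(1-\cos(tw))\,dt$.

The function $\mathsf e$ is also even and continuous, and tends to $0$ at infinity. Away from $0$, its second derivative is the inverse Fourier transform of $\chi$, which is a Schwartz function. Hence $\mathsf e$ is Lipschitz, and $\mathsf e$ and $\mathsf e'$ decrease faster than any power. Their Fourier transforms vanish near $0$, so all their moments vanish.

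The integrand in (32) is $h\,\mathsf e((F(x)-u)/h)$. Since $h/\omega\ll n^{-\gamma}$, it is $O(h^{s+1})$ outside the set $\{x:|F(x)-u|<\omega\}$. This set is contained both in $[y-d,y]$ and in $[x_-,x_+[$, where $x_\pm=F^{-1}(u\pm\rho)$. Both intervals have bounded length, so we may integrate over the second one instead.

On $[x_-,x_+[$, we have $|F(x)-u|\le\rho$. Since $t\le F(x)$ if and only if $F^{-1}(t)\le x$, Fubini's theorem gives
$$\int_{x_-}^{x_+}h\,\mathsf e\Big(\frac{F(x)-u}h\Big)dx=(x_+-x_-)\,h\,\mathsf e(\rho/h)+\int_{-\rho}^\rho\mathsf e'(t/h)\big(x_+-F^{-1}(u+t)\big)\,dt.$$
The first term is $O(h^{s+1})$. In the second term, replacing $F^{-1}(u+t)$ by $\Pi(t)$ costs at most $Bh^{s+1}\int|z|^s|\mathsf e'(z)|\,dz$. Extending the resulting integral to $\mathbb R$ costs $O(h^{s+1})$. The extended integral is zero, because the moments of $\mathsf e'$ vanish. ∎
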